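# Best Arm Identification in Linked Bandits with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A play of a linked bandit scans a set of arms in a fixed order and ends at the first positive reward. Gupta (2018) gave an efficient uniform sampling routine for this model, which stops for feedback up to $n$ times. We determine how much of this feedback can be removed. For policies with $r$ rounds whose plays are unions of $k$ intervals, we prove a polynomial trade-off between rounds and plays, tight up to logarithms at constant confidence. With suffix plays and a constant gap, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient over a wide range of total mean rewards. If arbitrary plays are allowed but must be scheduled in advance, the optimal loss is a factor of $(1+o(1))\ln n$. This loss disappears when the arms can be re-ordered.

## 1 Introduction

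Uniform sampling in a standard bandit needs no feedback, since all pulls can be listed in advance. In the *linked bandits* of Gupta (2018), a positive reward hides every later arm of the play. Gupta's `SuffixSample` repairs this by replaying the suffixes that were hidden, in $n$ successive rounds. It leads to a best arm algorithm whose play complexity has leading term $\Lambda\Delta^{-2}\log(n/\delta)$. Here $\Delta$ is the smallest gap, $\delta$ is the error probability, and $\Lambda=1+\sum_i\mu_i$ is what we call the *load*.

The model comes from single-photon depth sensing, where an arm is a time bin and a play is a laser cycle. Such a sensor may be able to switch on only a few times per cycle, and to revise its schedule only rarely. We ask whether the same complexity is possible under these limits.

Our first result allows $r$ rounds of feedback and $k$ intervals per play. At constant confidence, and for loads above a multiple of $r\log(n/\Delta)$, the minimax number of plays is
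$$\frac{\Lambda}{\Delta^2}+\frac{\Lambda}{k}\Big(\frac{n}{\Lambda\Delta^2}\Big)^{1/r}$$
up to logarithmic factors. For suffix plays we also find, up to a constant factor, the fewest rounds that preserve the complexity of `SuffixSample`.

Our second result allows arbitrary plays, but feedback may be used only to stop and answer, and the load is unknown. The best such policy loses a factor of $(1+o(1))\ln n$ against Gupta's bound. Gupta concluded that re-ordering the arms does not change the complexity. Without adaptivity it does, because a random order removes this factor entirely.

## 2 Linked Bandits with Limited Adaptivity

### 2.1 Problem Setting

There are $n\ge3$ arms with means $\mu\in[0,1]^n$ and a unique best arm. The load is $\Lambda(\mu)=1+\sum_i\mu_i$, and $\Delta(\mu)$ is the difference between the two largest means.

A *play* is a set $S\subseteq[n]$. Its arms draw fresh independent Bernoulli rewards, which are *sampled* in increasing order of index up to and including the first 1. A *gate* of $S$ is a maximal run of consecutive arms in $S$, and it *opens* at its first arm. Extending a one-gate play to a suffix loses no feedback, so one-gate policies and suffix policies are equally powerful.

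Throughout, $\delta\le1/16$, $\lambda=\ln(1/\delta)$ and $L=\ln(n/\delta)$. Policies may be randomized.

**Few rounds.** An $r$-round policy selects all plays of a round before seeing any feedback from that round. Fix $\Delta\le1/8$ and positive integers $\Lambda,r,k\le n$, all known to the policy. Let $\mathcal C$ be the class of instances with $\Lambda(\mu)\le\Lambda$ and $\Delta(\mu)\ge\Delta$.

Define $T^*_{r,k}$ as the least $T$ such that some $r$-round policy, with at most $k$ gates per play, finds the best arm within $T$ plays with probability at least $1-\delta$ on every instance in $\mathcal C$. By truncation, we may assume that the policy never exceeds $T$ plays. We write
$$Q=\Big(\frac{n}{\Lambda\Delta^2}\Big)^{1/r},\qquad t=\lceil 8L/\Delta^2\rceil .$$

**Open loop.** An open-loop policy knows only $n$ and $\delta$. It draws its entire sequence of plays in advance, from any joint distribution. Feedback determines only its stopping time $T$ and its answer.

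A policy is *$\delta$-correct* if it answers wrongly with probability at most $\delta$ on every instance. The *overhead* of a family of $\delta$-correct policies is the infimum of all $\rho$ such that, for every $\mu$,
$$\mathbb P_\mu\Big\{T\le\rho\,\frac{\Lambda(\mu)}{\Delta(\mu)^2}\,\lambda\Big\}\to1\qquad\text{as }\delta\to0 .$$

### 2.2 Working with linked feedback

Whether an arm is sampled is settled before its own reward is read. The successive samples of each arm can therefore be taken from independent i.i.d. sequences. If $\hat\mu_i,\hat\mu_j$ are the averages of the first $a$ and $b$ terms for two different arms, Hoeffding's inequality gives
$$\mathbb P\{\hat\mu_i-\hat\mu_j\ge\mu_i-\mu_j+x\}\le \exp\Big(-\frac{2x^2}{1/a+1/b}\Big).\tag{1}$$
In particular, comparing the first $t$ samples of all arms picks a wrong arm with probability at most $ne^{-8L}$.

For a sum $Y$ of independent Bernoulli variables, we use the Chernoff bounds
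$$\mathbb P\{Y\le a/2\}\le e^{-a/8}\ \text{ if }\mathbb EY\ge a,\qquad \mathbb P\{Y\ge2a\}\le e^{-a/3}\ \text{ if }\mathbb EY\le a.\tag{2}$$

Let $\mathbb P,\mathbb P'$ be the laws of a policy's transcript in two environments. By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb P')$ is the $\mathbb P$-expected sum, over the samples taken, of the Bernoulli divergence $\mathrm{kl}$ between the two means. If $\mathbb P'(A)\le\delta$, data processing gives (see Kaufmann et al., 2016)
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(A)\lambda-\ln2\ge\big(\mathbb P(A)-\tfrac14\big)\lambda.\tag{3}$$

## 3 Sampling strategies

### 3.1 Open-loop sampling algorithm

If the load were known, we could include each arm with probability $1/\Lambda$. Since it is not, we mix over all scales. Put $q_0=1/(n\ln n)$, and let $N_i$ be the number of samples of arm $i$ so far.

> **Algorithm 1: `ScaleSampling`**
>
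> 1. Draw $q\in[q_0,1]$ with density $1/(q\ln(1/q_0))$.
> 2. Play a set containing each arm independently with probability $q$.
> 3. Return arm $i$ if all arms have been sampled and, for every $j\ne i$,
> $$\hat\mu_i-\hat\mu_j>\sqrt{\tfrac12\big(\tfrac1{N_i}+\tfrac1{N_j}\big)\ln\big(3nN_i^2N_j^2/\delta\big)}.$$
> If there is no such arm, go to step 1.

**Theorem 3.1.** *`ScaleSampling` is $\delta$-correct and has overhead at most $\ln n+\ln\ln n+O(1)$.*

*Proof.* Apply (1) to each wrong arm against the best arm, and sum over both sample counts. The error probability is at most $(\pi^2/6)^2\delta/3<\delta$, whatever the plays are.

Write $\Lambda=\Lambda(\mu)$ and $\Delta=\Delta(\mu)$. Since $1-q\mu_j\ge(1-q)^{\mu_j}$, each play samples any given arm with probability at least
$$\frac1{\ln(1/q_0)}\int_{q_0}^1(1-q)^{\Lambda-1}dq\ge\frac1{\rho_0\Lambda},\qquad \rho_0=\frac{\ln(1/q_0)}{(1-q_0)^{n+1}}=\ln n+\ln\ln n+O(1).$$
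Fix $\rho>\rho_0$ and consider play $u=\lfloor\rho\Lambda\lambda/\Delta^2\rfloor$ as $\delta\to0$. By the law of large numbers, all empirical means converge and all counts lie between $(1-o(1))u/(\rho_0\Lambda)$ and $u$. The threshold in step 3 is then at most $(1+o(1))\Delta\sqrt{\rho_0/\rho}$. So the algorithm has stopped by play $u$ with probability tending to 1. ∎

**Comparison with Gupta's strategies:** `MaximalSampling`, which always plays $[n]$, is also open loop, but its sampling rate for the last arm is exponentially small in the load. Repeated calls to `SuffixSample` sample every arm at rate at least $1/\Lambda$. With the stopping rule above, they have overhead at most 1.

### 3.2 Subroutines for sampling intervals

To *cut* an interval of length $\ell$ into $F$ pieces is to partition it into $\min(F,\ell)$ intervals of length at most $\lceil\ell/F\rceil$. Both subroutines take a partition $\mathcal J$ of $[n]$ into intervals, called pieces.

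> **function `Pass`$(\mathcal J)$**
>
> Give each piece an independent uniform colour in $[2\Lambda]$. Divide each colour class into as few groups of at most $k$ pieces as possible. Play the union of each group.

A pass needs no feedback and uses at most $2\Lambda+|\mathcal J|/k$ plays. Say that a piece is *entered* if its first arm is sampled. This fails only if another piece of the same colour draws a 1, which has probability at most $\sum_i\mu_i/(2\Lambda)\le1/2$. Being entered is independent of the piece's own rewards.

> **function `Merge`$(\mathcal J,y,\theta)$**, for weights $y_J\ge0$
>
> Scan the pieces from left to right. Append the next piece to the current block if the resulting weight is at most $\theta$. Otherwise start a new block with it. Return the blocks.

A block made of several pieces has weight at most $\theta$. Any two consecutive blocks have total weight above $\theta$, so there are at most $1+2\sum_Jy_J/\theta$ blocks.

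## 4 Few rounds: using `Pass` and `Merge`

Let $p(J)=1-\prod_{i\in J}(1-\mu_i)$, and call an interval *light* if $p(J)\le1/2$. The algorithm maintains $O(\Lambda)$ blocks, each of which is light or short. It never needs to know which.

> **Algorithm 2: `SplitMerge`**
>
> 1. Set $F=\lceil Q\rceil$, $s=\lceil64L\rceil$ and $\ell_j=\lceil n/(\Lambda F^j)\rceil$. Cut $[n]$ into $\Lambda$ blocks.
> 2. In each round $j=1,\dots,r-1$:
>    - Cut every block into $F$ pieces, and run $4s$ passes on the resulting partition $\mathcal J$.
>    - Let $y_J$ count how many of the first $s$ entries into $J$ found a 1 in $J$.
>    - Replace the blocks by `Merge`$(\mathcal J,y,s/4)$.
> 3. In round $r$, cut every block into $\ell_{r-1}$ pieces and run $8t$ passes.
> 4. Return the arm whose first $t$ samples have the largest average.

The algorithm aborts if a required entry or sample is missing.

### 4.1 Play Complexity Analysis

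**Theorem 4.1.** *`SplitMerge` achieves*
$$T^*_{r,k}=O\Big(\Lambda L\Big(\frac1{\Delta^2}+r+\frac{rQ}{k}\Big)\Big).$$

*Proof.* Fix a round $j<r$ and condition on the past. Give each piece its own i.i.d. sequence of reward vectors, and use the next vector at each entry. This preserves the law of the feedback. Defined from the first $s$ vectors, the counts $y_J$ are independent $\mathrm{Bin}(s,p(J))$ variables.

By (2), the following all hold except with probability $3n^2e^{-s/16}$:

- Every piece is entered at least $s$ times.
- Every run of consecutive pieces with $\sum p(J)>1/2$ has $\sum y_J>s/4$.
- The total $\sum_Jy_J$ is at most $2s\Lambda$.

Suppose they hold in every round. The third property bounds the number of blocks by $17\Lambda$.

We claim that after round $j$ every block is light or has length at most $\ell_j$. This is true for $j=0$. A block made of several pieces is light, by the second property and a union bound. Any other block is a single piece. It is light if it was cut from a light block, and otherwise has length at most $\lceil\ell_{j-1}/F\rceil=\ell_j$.

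In round $r$, every piece is therefore light or a single arm. Each pass samples each arm with probability at least $1/4$. By (2), all arms receive $t$ samples except with probability $ne^{-t/4}$. The total failure probability is at most
$$3n^3e^{-4L}+ne^{-2L}+ne^{-8L}<\delta .$$
The number of plays is at most
$$4rs\big(2\Lambda+17\Lambda F/k\big)+8t\big(2\Lambda+17\Lambda\ell_{r-1}/k\big).$$
Substituting $F\le2Q$ and $\ell_{r-1}\le1+Q\Delta^2$ gives the result. ∎

For large gaps, paying $\Lambda L$ plays in every round is wasteful. A second algorithm, given in the Appendix, avoids this.

**Theorem 4.2.** *If $\Lambda\ge\sqrt L$, then $T^*_{r,1}=O(\Lambda L/\Delta^2)$ for some $r=O(\ln n/\ln L+\sqrt L)$.*

### 4.2 Comparison with standard bandits

In a standard bandit with a known gap and $\delta\le1/n$, one round of uniform sampling is minimax optimal up to a constant. The term involving $Q$ has no counterpart there. It pays for finding out where the gates should open, and we show next that this cost is unavoidable.

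## 5 Lower Bounds for Linked Bandits

### 5.1 Few rounds

**Theorem 5.1.** *Let $h=\lceil\log_2(16n/\Delta^2)\rceil$ and suppose $\Lambda\ge rh$. For a universal constant $c>0$,*
$$T^*_{r,k}\ge c\Big(\frac{\Lambda\lambda}{\Delta^2}+\frac{\Lambda+\lambda}{rh}\cdot\frac Qk\Big).$$

For $r\le h$, this matches Theorem 4.1 up to powers of $\log(n/\Delta)$ whenever $\min(\Lambda,\lambda)$ is polylogarithmic in $n/\Delta$. More rounds can save only logarithms, since $Q\le2$ at $r=h$.

*Proof.* Fix a successful policy that never exceeds $T$ plays. Note that $\Lambda\ge h\ge12$ and $\lambda>2$.

**Step 1: a two-point test.** We use pairs $\mu,\mu'\in\mathcal C$ of the following form. In $\mu$, arm 1 has mean $1/2+\Delta$, and every other mean is $0$ or $1/2$. In $\mu'$, one arm $a$ is raised from $1/2$ to $1/2+2\Delta$. For every such pair,
$$\mathbb P_\mu\{N_a>\lambda/(32\Delta^2)\}>1/4.\tag{4}$$
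To see this, halt the interaction just before $N_a$ would exceed that level. Since $\mathrm{kl}(\frac12,\frac12+2\Delta)\le11\Delta^2$, the halted transcripts have divergence at most $11\lambda/32$. If (4) failed, the policy would answer "arm 1" before being halted with $\mu$-probability at least $11/16$. Then (3) would make the divergence at least $14\lambda/32$, a contradiction.

Now give arms $2,\dots,\Lambda$ mean $1/2$ and all later arms mean 0. As in Gupta's lower bound, each play reveals at most one 1. Applying (4) to each of these $\Lambda-1$ arms gives
$$T\ge\sum_a\mu_a\,\mathbb E N_a\ge\frac{\Lambda\lambda}{384\Delta^2}.\tag{5}$$

**Step 2: chains of walls.** Take $\beta$ with $\beta\Delta^2\ge2$. Set $F_j=\lceil\beta\rceil$ for $j<r$ and $F_r=\lceil\beta\Delta^2\rceil$. Define widths by $w_r=1$ and $w_{j-1}=F_j(h+w_j)$.

A *chain* is built in an interval $I_0$ of length $w_0$. For $j=1,\dots,r$, divide $I_{j-1}$ into $F_j$ equal cells and select one, $C_j$. The first $h$ arms of $C_j$ form *wall $j$*, and the rest form $I_j$. The single arm in $I_r$ is the *target*. Walls and target have mean $1/2$, and the other arms have mean 0.

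A play that samples an arm of $I_j$ must either open a gate in $C_j$, or contain all of wall $j$ and draw only zeros on it. We call the second event, for a play in round $j$, a *leak*. Each play leaks with probability at most $2^{-h}$.

Since every $F_j\ge2$, we have $w_0\le3h\prod_jF_j\le3h\Delta^2(2\beta)^r$. Hence, if $mrh\le\Lambda$,
$$\beta<Q/6\quad\Longrightarrow\quad m\text{ disjoint chains fit in arms }2,\dots,n.\tag{6}$$
Give arm 1 mean $1/2+\Delta$ and any unused arms mean 0. Even after a target is raised, the load is at most $15/8+m(rh+1)/2\le\Lambda$. So Step 1 applies to these instances.

**Step 3: the factor $\Lambda$.** Let $m=\lfloor\Lambda/(rh)\rfloor$ and $\beta=256kT/m$. By (5), $\beta\Delta^2\ge2$. Suppose $\beta<Q/6$, and build $m$ chains with all cells selected independently and uniformly.

At most $kT$ gates ever open. Thus some chain receives at most $kT/m=\beta/256$ openings in expectation, over both the instance and the run. Fix this chain. Let $O_j$ and $G_j$ count the gates that open during round $j$ in its intervals $I_0$ and $C_j$, respectively. Let $E_j$ be the event that no arm of $I_j$ is sampled in rounds $1,\dots,j$. The event $E_0$ is certain.

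Condition on the policy's random seed, the other chains, the cells $C_1,\dots,C_{j-1}$, and the feedback of the first $j-1$ rounds. These determine $E_{j-1}$ and the plays of round $j$. The remaining cell choices affect only means inside $I_{j-1}$. On $E_{j-1}$, the likelihood of the feedback involves none of those means, so $C_j$ is still uniform. Therefore
$$\mathbb E[G_j\mathbf 1_{E_{j-1}}]\le\mathbb E[O_j]/F_j .$$
If there is no leak, then $E_{j-1}$ and $G_j=0$ imply $E_j$, and on $E_{r-1}$ the target $a$ has $N_a\le G_r$.

We may assume $T\le n/\Delta^2$, since otherwise $T\ge\Lambda Q$ already. A leak then occurs with probability at most $T2^{-h}\le1/16$. By Markov's inequality,
$$\mathbb P\Big\{N_a>\frac1{16\Delta^2}\Big\}\le\frac1{16}+\sum_{j<r}\frac{\mathbb EO_j}{\beta}+\frac{16\Delta^2\,\mathbb EO_r}{\beta\Delta^2}\le\frac1{16}+\frac1{256}+\frac1{16}<\frac14 .$$
Some fixed choice of cells thus violates (4). Hence $\beta\ge Q/6$, which gives $T\ge\Lambda Q/(3072\,krh)$.

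**Step 4: the factor $\lambda$.** Now take one chain and $\beta=64rhkT/\lambda$. Again $\beta\Delta^2\ge2$ by (5). Suppose $\beta<Q/6$.

We run the policy in a changing environment. During round $j$, only arm 1 and walls $1,\dots,j$ have their nonzero means. The target receives its mean in round $r$. The law of the plays selected for round $j$ then depends only on $C_1,\dots,C_{j-1}$. Let $T_j$ be their expected number, and choose for $C_j$ a cell with at most $kT_j/F_j$ expected openings.

Since $F_j\le n\le2^h$, the expected number of samples of any arm of $I_j$ in round $j$ is at most
$$kT_j/F_j+T_j2^{-h}\le2kT_j/F_j .$$
Let $\mu$ be the completed instance, and let $\mu'$ have its target raised. In round $j<r$, the changing environment differs from either instance in at most $rh$ arms. These arms lie in $I_j$, and each contributes at most $\mathrm{kl}(0,3/4)<2$ per sample. In round $r$, only the target can differ. So the divergence from the changing environment to each of $\mu,\mu'$ is at most
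$$\frac{4rhkT}{\beta}+\frac{22kT}{\beta}<\frac\lambda4 .$$
In the changing environment, either the answer "arm 1" or its complement has probability at least $1/2$. The former is an error under $\mu'$, and the latter under $\mu$. This contradicts (3). Hence $\beta\ge Q/6$, and $T\ge\lambda Q/(384\,krh)$.

Averaging (5) and the bounds from Steps 3 and 4 proves the theorem. ∎

We can now say how far the $n$ rounds of `SuffixSample` can be reduced.

**Corollary 5.1.1.** *Let $\delta=1/n$, $1/n\le\Delta\le1/8$ and $\ln^2n\le\Lambda\le\sqrt n$. For every sufficiently large constant $C$, the least $r$ with $T^*_{r,1}\le C\Lambda\Delta^{-2}\ln n$ is, as $n\to\infty$,*
$$\Theta\Big(\frac{\ln n}{\ln(1/\Delta)+\ln\ln n}\Big).$$

*Proof.* If $1/\Delta\le\ln n$, the upper bound is Theorem 4.2. Otherwise use Theorem 4.1 with $r=\lceil3\ln n/\ln(1/\Delta)\rceil$, for which $Q\le1/\Delta$ and $r=O(1/\Delta)$.

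For the lower bound we may assume $r\le\ln n/\ln\ln n$. Then $rh\le\ln^2n\le\Lambda$ for large $n$. Theorem 5.1 gives $n^{1/(2r)}\le Q=O(\Delta^{-2}\ln^3n)$, and the claim follows by taking logarithms. ∎

### 5.2 Open loop

With unrestricted gates and a known load, Theorem 4.1 needs only one round. We now show that a single schedule cannot serve all loads.

**Theorem 5.2.** *Every family of $\delta$-correct open-loop policies has overhead at least $(1-o(1))\ln n$. Moreover, for large $n$ and every $\delta\le1/16$, each $\delta$-correct open-loop policy has an instance with*
$$\mathbb E_\mu T=\Omega\Big(\frac{\Lambda(\mu)}{\Delta(\mu)^2}\,\lambda\ln n\Big).$$

Together with Theorem 3.1, this shows that the optimal overhead is $(1+o(1))\ln n$.

We place the two best arms behind a wall whose means decay like the inverse of the distance, so that it obstructs plays at many distance scales equally. Let
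$$M=\lceil e^{\sqrt{\ln n}}\rceil,\qquad B=\lfloor n/M^2\rfloor,\qquad f_b(d)=\min\{1/4,\,b/d\}\,\mathbf 1\{d\le bM\}.$$
For a play $S$ and an arm $i$, put
$$g_b(i)=\mathbf 1\{i\in S\}\exp\Big(-\sum_{l\in S,\ l<i}f_b(i-l)\Big).$$
This bounds the probability that $S$ samples arm $i$ behind the wall $f_b$. The next lemma limits what one play can do against all these walls together.

**Lemma 5.3.** *Uniformly over $S\subseteq[n]$,*
$$\sum_{b=1}^B\sum_{i=1}^ng_b(i)\le(1+o(1))\frac n{\ln M}.$$

*Proof.* List $S$ as $z_1<z_2<\cdots$ and write $d_{j,v}=z_j-z_{j-v}$. Each gap between neighbours is counted at most $v$ times in the following sum, so
$$\sum_{j>v}d_{j,v}\le vn.\tag{7}$$
Set $v_0=\lceil8\ln n\rceil$, $R=\lfloor M/\ln^2M\rfloor$ and $H=\sum_{v=v_0}^R1/v$. Since $\ln\ln n=o(\ln M)$, we have $H=(1-o(1))\ln M$. Divide the terms $g_b(z_j)$ into four cases.

1. Terms with $j\le R$ contribute at most $RB\le n/M$.
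2. Terms with $j>R$ and $b<d_{j,R}/M$ contribute at most $Rn/M\le n/\ln^2M$, by (7).
3. If $j>R$ and $d_{j,v_0}\le4b$, each of the $v_0$ nearest predecessors contributes $1/4$ to the exponent. The term is at most $n^{-2}$, so these terms total at most 1.
4. In the remaining terms, $4b<d_{j,v}\le bM$ for all $v_0\le v\le R$. Hence $g_b(z_j)\le e^{-b\phi_j}$, where $\phi_j=\sum_{v=v_0}^R1/d_{j,v}$.

In case 4, the sum over $b$ is at most $1/\phi_j$. Cauchy–Schwarz gives $H^2\le\phi_j\sum_{v=v_0}^Rd_{j,v}/v^2$. By (7),
$$\sum_{j>R}\frac1{\phi_j}\le\frac1{H^2}\sum_{v=v_0}^R\frac{vn}{v^2}=\frac nH .$$
The first three cases contribute $o(n/\ln M)$. ∎

*Proof of Theorem 5.2.* For integers $6\le b\le B$ and $BM<i<n$, define the instance $(b,i)$ by
$$\mu_{i-d}=f_b(d)\quad(1\le d<i),\qquad\mu_i=\frac{1+\Delta_b}2,\qquad\mu_{i+1}=\frac{1-\Delta_b}2,$$
with all later means zero. Its load does not depend on $i$ or $\Delta_b$, and equals
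$$\Lambda_b=2+\sum_df_b(d)\le2+b+b\ln(M/4)\le b\ln M.$$
Choose $\Delta_b=\sqrt{\Lambda_b}/n$, which is at most $n^{-1/2}$ for large $n$. The gap of the instance is then $\Delta_b$, so every instance has $\Lambda(\mu)/\Delta(\mu)^2=n^2$.

Give $(b,i)$ prior probability $1/(bZn')$. Here $Z=\sum_{b=6}^B1/b\sim\ln n$, and $n'\sim n$ is the number of allowed positions $i$.

As an alternative to $(b,i)$, change the means of arms $i,i+1$ to $1/2$ and $1/2+\eta$. Arm $i$ is now a wrong answer. As $\eta\downarrow0$, a sample of either arm contributes divergence
$$\kappa_b=\mathrm{kl}\big(\tfrac{1+\Delta_b}2,\tfrac12\big)\le\big(\tfrac12+o(1)\big)\frac{b\ln M}{n^2}.$$
A play samples arm $i$ with probability at most $g_b(i)$. It samples arm $i+1$ with probability at most $g_b(i+1)$, because $f_b$ is nonincreasing and $\mu_i\ge1/4$. By Lemma 5.3, the prior average of the divergence of any fixed play is at most
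$$\sum_{b,i}\frac{\kappa_b\,(g_b(i)+g_b(i+1))}{bZn'}\le\frac{1+o(1)}{n^2\ln n}.$$

The schedule has the same law on every instance. We may therefore sum this bound over the first $u$ plays and average over the schedule. Let $P_u$ be the prior average of the probability of answering correctly within $u$ plays. Then (3) gives
$$P_u\lambda-\ln2\le(1+o(1))\frac u{n^2\ln n},\tag{8}$$
where the $o(1)$ depends only on $n$.

If $\rho$ exceeds the overhead, take $u=\lfloor\rho n^2\lambda\rfloor$. There are finitely many instances, so $P_u\to1$ as $\delta\to0$. Thus $\rho\ge(1-o(1))\ln n$.

For the second claim we may assume all expectations are finite, and take $u=\lfloor4\max_{b,i}\mathbb E_{b,i}T\rfloor$. Markov's inequality gives $P_u\ge11/16$, so the left side of (8) is at least $7\lambda/16$. ∎

### 5.3 Unordered linked bandits

Suppose the arms may be re-ordered. Play all of them, in a fresh uniformly random order each time. If $X_j$ denotes the reward of arm $j$, then arm $i$ is sampled with probability
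$$\mathbb E\Big[\frac1{1+\sum_{j\ne i}X_j}\Big]\ge\frac1{\Lambda(\mu)},$$
by Jensen's inequality. With the stopping rule and proof of Theorem 3.1, this open-loop policy has overhead at most 1. The factor $\ln n$ in Theorem 5.2 is therefore caused by the fixed order.

## 6 Related work

The closest work is Gupta (2018), which supplies the model, the benchmark and the counting argument in (5). Zhong et al. (2020) study identification in cascading bandits, with an algorithm that re-sorts the items after every play. Simchowitz et al. (2016) study feedback that reveals a uniformly random successful arm, and the expectation in Section 5.3 is their information sharing term. The lower bounds in these papers do not restrict adaptivity. We know of no earlier lower bound for batched or open-loop linked bandits.

In depth sensing, Gupta et al. (2019) shift the measurement window across cycles, and Po et al. (2022) place it by Thompson sampling. Jorgensen and Johnson (2026) analyze pre-planned and adaptive gating for parameter estimation under dead time.

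For standard bandits with a known gap, Agarwal et al. (2017) show that about $\log^*n$ rounds are needed for optimal sample complexity at constant confidence. Only logarithmic factors are at stake there. Polynomial trade-offs are familiar from multistage group testing (Li, 1962), including tests on intervals (Cicalese et al., 2005), and our repeated cutting follows that work. A linked play reveals the exact position of a success, so our lower bound needs a new wall for every round. Step 3 is a round elimination argument in the spirit of Miltersen et al. (1998). Changing the environment between batches, as in Step 4, also appears in Komiyama et al. (2022).

Mixing over densities is the idea of the Decay protocol for radio networks (Bar-Yehuda et al., 1992). Radio lower bounds use the fact that one transmitting set serves few scales (Alon et al., 1991). There any other member of the set causes a collision, whereas here only earlier members interfere. The decaying wall and Lemma 5.3 handle this difference. The Cauchy–Schwarz step is adapted from the classical proof of Knopp's inequality for harmonic means.

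## 7 Discussion and Future work

Most of the rounds in `SuffixSample` can be removed. For suffix plays and constant gaps, however, stopping at a constant number of rounds costs a power of $n$. Arbitrary subsequences reduce the cost of having no feedback to $\ln n$, and re-ordering removes it.

Three questions remain. Theorems 4.1 and 5.1 differ by a factor of $\min(\Lambda,\lambda)$ besides logarithms, which matters when both quantities are large. Theorem 5.1 does not cover loads below $rh$. Finally, our bounds depend only on the load and the smallest gap. It would be useful to have a trade-off that depends on all the gaps, as the bound for Gupta's `LinkedEGE` does.

## A. Proof of Theorem 4.2

We use a subroutine that pays for new plays only after seeing a 1.

> **function `Chase`$(\mathcal J,F,d)$**
>
> Initially the intervals of $\mathcal J$ are pending. In each of $d$ rounds, cut every pending interval into $F$ pieces and play each piece. The nonempty unsampled tails of these pieces become the pending intervals for the next round.

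One call samples each arm at most once, so its feedback can be read from a single vector $X$ of independent rewards. Every new pending interval is created by a distinct 1. The call therefore uses at most $F(|\mathcal J|+\sum_iX_i)$ plays, each with one gate.

If $F^d\ge n$, all arms are sampled, since any pieces in round $d$ are single arms. If $F=1$, an interval $J\in\mathcal J$ is fully sampled whenever $\sum_{i\in J}X_i<d$.

Let $s=\lceil\sqrt L\rceil$. Then $2\le s\le\Lambda$ and $s\Lambda\ge L$.

**Stage 1.** Run $s$ independent copies of `Chase`$(\{[n]\},s,\lceil\log_sn\rceil)$ in parallel. The number of ones of arm $i$ is $y_i\sim\mathrm{Bin}(s,\mu_i)$, independently across arms. By (2), the following hold except with probability $e^{-2L}+n^2e^{-4L}$:

- The total $\sum_iy_i$ is at most $12s\Lambda$.
- Every interval with $\sum\mu_i\ge32s$ has $\sum y_i>s$.

On this event the stage uses at most $s(s+12s\Lambda)=O(\Lambda L)$ plays.

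Apply `Merge` to the single arms, with weights $y_i\le s$ and threshold $s$. The result $\mathcal J$ has at most $25\Lambda$ blocks. Each has weight at most $s$, and hence $\sum\mu_i<32s$.

**Stage 2.** Run $4t$ independent copies of `Chase`$(\mathcal J,1,64s)$ in parallel. By Markov's inequality, each copy fully samples any given block with probability at least $1/2$. By (2), every arm receives $t$ samples and there are at most $8t\Lambda$ ones in total, except with probability $(n+1)e^{-2L}$. The stage then uses at most $108t\Lambda$ plays.

Return the arm with the largest average over its first $t$ samples from Stage 2. Adding the error probability $ne^{-8L}$ from (1), the total failure probability is below $\delta$. The policy uses $O(\Lambda L/\Delta^2)$ plays in $\lceil\log_sn\rceil+64s$ rounds. ∎
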